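\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bS{\mathbf{S}}\def\bV{\mathbf{V}}
\def\bZ{\mathbf{Z}}\def\bT{\mathbf{T}}\def\bU{\mathbf{U}}
\def\EE{\mathbb{E}}\def\FF{\mathbb{F}}
\def\cU{\mathcal{U}}\def\cJ{\mathcal{J}}\def\cG{\mathcal{G}}
\def\cX{\mathcal{X}}\def\cA{\mathcal{A}}\def\cI{\mathcal{I}}
\def\CS{C_{\rm SMS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Secure Modulo Sum Capacity: General Bounds,\\ Adder Channels, and High-SNR Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $c$ players who share no secret key and wish to reveal the modulo sum of their uniform messages, and nothing else, through a memoryless multiple access channel (MAC) with finite input alphabets. We prove a lower bound on the secure modulo sum capacity that is never smaller than Hayashi's bound, together with an upper bound. The two bounds meet for the noiseless adder channel on any common finite constellation. For the real Gaussian MAC with equal gains and inputs $\{0,\ldots,p-1\}$, where $p$ and $c$ are fixed, we determine both the high-SNR limit of the capacity and its leading, exponentially small, correction. For binary inputs, this limit tends to twice the previously known rate as $c$ grows.
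\end{abstract}

\section{Introduction}
The modulo sum is a basic example in secure multiparty computation \cite{CK}. Its communication cost is usually studied over noiseless links, with correlated keys or with interaction between the players \cite{CKY,Sun}. Hayashi \cite{Hay} asked how fast it can be computed when the only resource is a MAC $W$ from players $A_1,\ldots,A_c$ to Receiver, and called the optimal rate the secure modulo sum capacity $\CS(W)$. His motivating example is the Gaussian MAC
\begin{align}
W_E:\quad Y=ES+N,\qquad S=X_1+\cdots+X_c,\qquad X_i\in\{0,\ldots,p-1\},\label{gauss}
\end{align}
where $N$ is standard Gaussian. The difficulty is that the integer sum $S$ tells Receiver more than the modulo sum does.

The paper \cite{Hay} found the capacity of group-symmetric channels, whose output depends on the inputs only through their modulo sum. For other channels, its main theorem gives a lower bound. The case $c=2$ was treated by Hayashi, Wadayama, and V\'azquez-Castro \cite{HWV}. For \eqref{gauss} with $p=2$, the bound of \cite{Hay} approaches $\frac12\log2$ as $E\to\infty$. Lattice schemes for untrusted relays \cite{HY,VKT,RSEJ} address a related task, but they use real inputs under a power constraint and not a prescribed constellation. We know of no matching converse for \eqref{gauss} in the literature.

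This paper has three results. Theorem \ref{T1} is a lower bound for every MAC with finite input alphabets. It implies the main theorem of \cite{Hay} and needs none of its side conditions. Theorem \ref{T2} gives the exact capacity of every permutation-invariant MAC whose output determines the sum of the inputs over a finite field of characteristic not dividing $c$. Theorem \ref{T3} concerns \eqref{gauss} for any fixed $p,c\ge2$. For $p=2$, it says that, as $E\to\infty$,
\begin{align}
\CS(W_E)=\frac{2^{-c}}{c-1}\sum_{s=0}^c\binom cs\log\binom cs
-\Bigg(2^{-c}\sum_{s=0}^{c-1}\sqrt{\binom cs\binom c{s+1}}+o(1)\Bigg)\frac{\sqrt{8\pi}}{E}e^{-E^2/8}.\label{binary}
\end{align}
The first term equals $\frac38\log3\approx0.412$ for $c=3$, compared with $\frac12\log2\approx0.347$, and it tends to $\log2$ as $c\to\infty$. The converse holds for arbitrary stochastic encoders, with no linearity assumption. We do not determine $\CS(W_E)$ exactly at finite $E$.

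Our code builds on known ideas. All players apply the same linear map, as in \cite{KM,NG,Hay}, and a random binning is turned into a channel code as in \cite{YAG}. The gain comes from the secrecy analysis. In the bound of \cite{Hay}, each message must be hidden by a single other player, with the remaining codewords handed to Receiver. We instead apply privacy amplification to all players jointly.

Section II fixes notation, and Section III states the two general theorems, which are proved in Sections IV and V. Section VI turns to the Gaussian MAC, and Section VII proves the expansion. Three auxiliary lemmas are proved in the appendices.

\section{Notations}
Logarithms are natural, $h$ is the binary entropy, and $[c]:=\{1,\ldots,c\}$ with $c\ge2$. We write $\vec x:=(x_1,\ldots,x_c)$ and $\vec x_{\cJ}:=(x_i)_{i\in\cJ}$. For vectors over $\FF_q$, the modulo sum is $x_\oplus:=x_1\oplus\cdots\oplus x_c$. Bold letters denote sequences of length $n$.

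Given $V_1,\ldots,V_d\in\FF_q^l$ and a subspace $\cU\subset\FF_q^d$, we put
\[
\cU V:=(a_1V_1\oplus\cdots\oplus a_dV_d)_{a\in\cU}.
\]
The line spanned by $(1,\ldots,1)\in\FF_q^c$ is denoted by $\langle\mathbf1\rangle$.

We use two standard facts about a finite alphabet $\cA$.
\begin{itemize}
\item[(F1)] (Fano) If two random elements of $\cA^n$ have expected Hamming distance $n\delta$, each has conditional entropy at most $n(h(\delta)+\delta\log|\cA|)$ given the other.
\item[(F2)] (Marton \cite{Mar}) Any distribution $P$ and any product distribution $Q$ on $\cA^n$ have a coupling with expected Hamming distance at most $\sqrt{nD(P\|Q)}$. By Jensen's inequality, the same holds for conditional distributions and conditional divergence.
\end{itemize}

\section{Secure Modulo Sum Capacity}
We use the model of \cite{Hay}. The memoryless MAC $W$ has finite input alphabets $\cX_1,\ldots,\cX_c$ and a discrete or continuous output. The messages $M_1,\ldots,M_c$ are independent and uniform on $\FF_q^{k_n}$. Player $A_i$ encodes $M_i$ into $\bX_i\in\cX_i^n$ with private randomness, so the pairs $(M_i,\bX_i)$ are independent. Receiver estimates $M_\oplus$ from $\bY$.

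A sequence of codes achieves the rate $\limsup_n(k_n\log q)/n$ if its error probability tends to zero and
\[
I(\bY;\vec M_{\cJ})\to0\qquad\text{for all }\cJ\subsetneq[c].
\]
The capacity $\CS(W)$ is the supremum of such rates over all codes and all prime powers $q$.

Suppose that $\cX_i=\FF_q^l$. Under three families of side conditions, \cite[Theorem 2]{Hay} bounds $\CS(W)$ from below by a minimum of several terms, evaluated for independent uniform inputs. Keeping only its second term with $|\cJ^c|=1$ shows that this bound is at most
\begin{align}
R_0(W):=\min_{i\ne j}\Big[2I(Y;X_\oplus)-I(Y;X_i,X_j|\vec X_{[c]\setminus\{i,j\}})\Big].
\end{align}
For $c=2$, $R_0(W)$ is the random coding rate of \cite{HWV}.

\begin{theorem}\label{T1}
Let $W$ have finite input alphabets. Let $T$ be a finite random variable, let the pairs $(V_i,X_i)\in\FF_q^l\times\cX_i$ be independent given $T$, and let $Y$ be the output of $W$ for the input $\vec X$. Then
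\begin{align}
\CS(W)\ge\min_{\langle\mathbf1\rangle\subsetneq\cU\subset\FF_q^c}\frac{H(\cU V|Y,V_\oplus,T)}{\dim\cU-1}-H(V_\oplus|Y,T),\label{main}
\end{align}
where $\cU$ ranges over subspaces. If $\cX_i=\FF_q^l$, $V_i=X_i$ is uniform, and $T$ is constant, the right-hand side is at least $R_0(W)$.
\end{theorem}

We call $W$ \emph{permutation-invariant} if the players have a common alphabet $\cX$ and permuting the inputs does not change the output distribution. Below, $P=P_1\times\cdots\times P_c$ ranges over product input distributions.

\begin{theorem}\label{T2}
Every MAC with finite input alphabets satisfies
\begin{align}
\CS(W)\le\max_P\frac{H(\vec X|Y)}{c-1}.\label{upper}
\end{align}
If $W$ is permutation-invariant, $\cX\subset\FF_q^l$, and $\gcd(q,c)=1$, then
\begin{align}
\CS(W)\ge\max_P\frac{H(\vec X|Y)-cH(X_\oplus|Y)}{c-1}.\label{lower}
\end{align}
If, in addition, $X_\oplus$ is a function of $Y$, then equality holds in \eqref{upper}.
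\end{theorem}

The last statement allows $Y$ to be noisy and to carry any further permutation-invariant information about the inputs. When $c=2$, there is only one subspace in \eqref{main}, so \eqref{lower} needs neither the invariance nor the condition on $q$.

\section{Proof of Theorem \ref{T1}}
\noindent{\bf Step (1):}\quad
We first prove a privacy amplification lemma for a common linear map. For $d=1$, it is a case of the bound in \cite{Hay11}. With independent hash functions, the conditions are indexed by subsets of the players (see, e.g., \cite{Chou}). Here we sort collisions by their linear dependencies, as is done for decoding errors in \cite{HN,Lim}.

\begin{lemma}\label{Lhash}
Let $(\bV_1,\ldots,\bV_d,\bZ)$ consist of $n$ independent copies of $(V_1,\ldots,V_d,Z)$, where $V_i\in\FF_q^l$. Let $G$ be an independent uniform $m\times nl$ matrix over $\FF_q$. For $s\in(0,1]$,
\begin{align}
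dm\log q-H(G\bV_1,\ldots,G\bV_d|\bZ,G)
\le\frac1s\sum_{\{0\}\ne\cU\subset\FF_q^d}q^{sm\dim\cU}\Big(\EE\big[P_{\cU V|Z}(\cU V|Z)^s\big]\Big)^n.\label{hash}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\bV'$ be a conditionally independent copy of $\bV=(\bV_1,\ldots,\bV_d)$ given $\bZ$. The left-hand side equals
\[
\EE\log\big(q^{dm}\Pr\{G\bV_i'=G\bV_i\text{ for all }i\mid G,\bV,\bZ\}\big).
\]
Fix $\bV,\bV'$ and put $\cU=\{a:\sum_ia_i(\bV_i-\bV_i')=0\}$. The differences span a space of dimension $d-\dim\cU$, so $G$ annihilates all of them with probability $q^{-m(d-\dim\cU)}$. Also $\cU\bV'=\cU\bV$. Jensen's inequality with respect to $G$ therefore gives the upper bound
\[
\EE\log\Big(1+\sum_{\cU\ne\{0\}}q^{m\dim\cU}P_{\cU\bV|\bZ}(\cU\bV|\bZ)\Big).
\]
Now use $\log(1+\sum_jx_j)\le\frac1s\log(1+\sum_jx_j^s)\le\frac1s\sum_jx_j^s$ and the independence of the $n$ copies.
\end{IEEEproof}

\noindent{\bf Step (2):}\quad
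Let $\rho$ be the minimum in \eqref{main}. We may assume that the bound is positive, and choose
\[
H(V_\oplus|Y,T)<r_0<r_1<r_2<\rho.
\]
Put $m_1=\lceil nr_1/\log q\rceil$, $m=\lfloor nr_2/\log q\rfloor$, and $k_n=m-m_1$. Take $n$ independent copies of the variables in the theorem, take $G$ as above, and write
\[
G\bV_i=(F_i,M_i)\in\FF_q^{m_1}\times\FF_q^{k_n}.
\]
Call the resulting law $\mathsf P$, and put $\Omega=(G,\bT,\vec F)$.

Given $\bY$ and $\Omega$, Receiver lists the at most $e^{nr_0}$ values of $\bV_\oplus$ whose probability given $(\bY,\bT)$ is at least $e^{-nr_0}$. By the law of large numbers, the true value is listed with probability tending to one. Some other listed value is consistent with $F_\oplus$ with probability at most $e^{nr_0}q^{-m_1}\to0$. Hence Receiver recovers $\bV_\oplus$, and with it $M_\oplus$.

For secrecy it suffices to consider $|\cJ|=c-1$. Put $Z=(Y,V_\oplus,T)$. For a nonzero subspace $\cU\subset\FF_q^{\cJ}\subset\FF_q^c$, the space $\cU+\langle\mathbf1\rangle$ has dimension $\dim\cU+1$. Since $Z$ contains $V_\oplus$, we get $H(\cU V|Z)\ge\rho\dim\cU$. Moreover,
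\[
-\tfrac1s\log\EE\big[P_{\cU V|Z}(\cU V|Z)^s\big]\to H(\cU V|Z)\qquad(s\downarrow0).
\]
Thus \eqref{hash} is exponentially small for a small fixed $s$. By Pinsker's inequality, $(F_i,M_i)_{i\in\cJ}$ is uniform and independent of $(\bZ,G)$ up to an exponentially small total variation distance $\delta_n$. The pair $(\bY,\Omega)$ is a function of $(\vec F_{\cJ},\bZ,G)$, because $F_\oplus$ is a function of $(\bV_\oplus,G)$. Hence $\vec M_{\cJ}$ is uniform and independent of $(\bY,\Omega)$ up to distance $\delta_n$.

\noindent{\bf Step (3):}\quad
We now construct the code. Draw $\Omega$ as under $\mathsf P$, and draw $\vec M$ uniformly and independently of $\Omega$. Player $A_i$ samples $\bX_i$ from $\mathsf P(\cdot|G,\bT,F_i,M_i)$, or sends a fixed word if this law is undefined. Call the resulting law $\mathsf P'$.

Under $\mathsf P$, the players are independent given $(G,\bT)$. This has two consequences. First, $(\vec F,\vec M)$ is uniform and independent of $(G,\bT)$ up to distance $c\delta_n$. Second, $\mathsf P$ and $\mathsf P'$ have the same kernel from $(\Omega,\vec M)$ to $\bY$. So the two laws of $(\Omega,\vec M,\bY)$ are within distance $2c\delta_n$.

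Under $\mathsf P'$, the error probability therefore vanishes. Also, the law of $\vec M_{\cJ}$ given $(\bY,\Omega)$ has average distance at most $\delta_n':=2(2c+1)\delta_n$ from the uniform law. By maximal coupling and Fano's inequality,
\[
I(\bY;\vec M_{\cJ}|\Omega)\le\delta_n'(c-1)k_n\log q+h(\delta_n')\to0.
\]
Fix a value of $\Omega$ for which the sum of the error probability and these $c$ leakages is at most its mean. This gives codes without shared randomness that achieve $r_2-r_1$, and \eqref{main} follows.

\noindent{\bf Step (4):}\quad
Finally, let $V_i=X_i$ be uniform. Given $\cU$, choose $\cI\subset[c]$ such that the projection of $\cU$ onto $\FF_q^{\cI}$ is bijective, and fix $j\in\cI$. Then $\cU X$ and $\vec X_{\cI^c}$ determine $\vec X$, so the chain rule gives
\[
H(\cU X|Y,X_\oplus)\ge H(\vec X_{\cI\setminus\{j\}}|Y,X_\oplus,\vec X_{\cI^c})
\ge\sum_{i\in\cI\setminus\{j\}}H(X_i|Y,X_\oplus,\vec X_{[c]\setminus\{i,j\}}).
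\]
There are $\dim\cU-1$ summands, and each is at least
\[
2l\log q-I(Y;X_i,X_j|\vec X_{[c]\setminus\{i,j\}})-H(X_\oplus|Y)\ge R_0(W)+H(X_\oplus|Y).
\]
This proves the second assertion. \hfill$\Box$

\section{Proof of Theorem \ref{T2}}
\noindent{\bf Step (1):}\quad
We prove \eqref{upper}. Put $K=k_n\log q$. For any code, independence of the players gives
\[
H(M_i|\bX_i)=H(M_i|\vec\bX,\bY,\vec M_{[c]\setminus\{i\}})\le H(M_\oplus|\bY).
\]
Since $H(\vec M|\bY)=H(\vec\bX|\bY)-H(\vec\bX|\bY,\vec M)+H(\vec M|\vec\bX,\bY)$, we obtain
\begin{align}
(c-1)K\le H(\vec\bX|\bY)-H(\vec\bX|\bY,\vec M)+cH(M_\oplus|\bY)+I(\bY;\vec M_{[c-1]}).\label{basic}
\end{align}
If the error probability is $\epsilon_n\to0$, Fano's inequality gives $H(M_\oplus|\bY)\le\log2+\epsilon_nK$. For secure codes, \eqref{basic} then shows that $K=O(n)$, so $H(M_\oplus|\bY)=o(n)$. The inputs at each time are independent, so $H(\vec\bX|\bY)\le n\max_PH(\vec X|Y)$. This proves \eqref{upper}.

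\noindent{\bf Step (2):}\quad
We prove \eqref{lower}, using the standard fact that the minimizers of a submodular function form a lattice \cite{Fuj}. Fix $P$. Let $T$ be a uniform permutation of $[c]$, and given $T$ let $V_i=X_i$ have law $P_{T(i)}$. With $\rho$ the minimum in \eqref{main}, define
\[
f(\cU):=H(\cU X|Y,X_\oplus,T)-\rho(\dim\cU-1)\ge0\qquad(\cU\supset\langle\mathbf1\rangle).
\]
Submodularity of entropy gives $f(\cU+\cU')+f(\cU\cap\cU')\le f(\cU)+f(\cU')$. Hence the zeros of $f$ are closed under sums, and there is a largest zero $\cU^*\supsetneq\langle\mathbf1\rangle$. Since $f$ is invariant under permutations of the coordinates, so is $\cU^*$.

Take $a\in\cU^*$ with $a_i\ne a_j$. Subtracting from $a$ its image under the transposition of $i$ and $j$ shows that $e_i-e_j\in\cU^*$, where $e_i$ is the $i$-th unit vector. By invariance, $\cU^*$ contains the hyperplane $\{a:\sum_ia_i=0\}$. It also contains $\mathbf1$, which lies outside this hyperplane because $\gcd(q,c)=1$. Thus $\cU^*=\FF_q^c$.

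It follows that $(c-1)\rho=H(\vec X|Y,T)-H(X_\oplus|Y,T)$. By permutation invariance, these two entropies equal $H(\vec X|Y)$ and $H(X_\oplus|Y)$ under $P$. So \eqref{main} gives \eqref{lower}. The last assertion is the case $H(X_\oplus|Y)=0$. \hfill$\Box$

\section{Gaussian MAC}
\subsection{Arbitrary constellation}
Let all players use a finite constellation $\cA\subset\mathbb C$, and let $S=X_1+\cdots+X_c$. Define
\[
\Phi(P):=H(\vec X|S)=\sum_{i=1}^cH(X_i)-H(S),\qquad\Phi^*:=\max_P\Phi(P).
\]

\begin{corollary}\label{C1}
For every finite $\cA\subset\mathbb C$, the noiseless adder channel $Y=S$ has capacity $\Phi^*/(c-1)$. The capacity of $Y=ES+N$, with fixed Gaussian noise $N$, tends to this value as $E\to\infty$.
\end{corollary}
\begin{IEEEproof}
The additive group generated by $\cA$ is isomorphic to some $\mathbb Z^l$. Reduction modulo a large prime $q>c$ embeds $\cA$ in $\FF_q^l$, and $X_\oplus$ is then a function of $S$. For both channels, $H(\vec X|Y)=\Phi(P)+H(S|Y)$. Theorem \ref{T2} gives
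\begin{align}
\max_P\Big[\frac{\Phi(P)}{c-1}-H(S|Y)\Big]\le\CS(W)\le\max_P\frac{\Phi(P)+H(S|Y)}{c-1}.\label{sandwich}
\end{align}
Without noise, $H(S|Y)=0$. With noise, it tends to zero uniformly in $P$ by Fano's inequality.
\end{IEEEproof}

This covers the real example and the complex seven-point example of \cite{Hay}.

\subsection{Real case}
Now let $\cA=\{0,\ldots,p-1\}$. The two sides of \eqref{sandwich} disagree even on the sign of the effect of the noise, which hinders decoding but may help secrecy. The next theorem shows that the lower bound has the correct leading term. For a distribution $\mu$ on $\{0,\ldots,c(p-1)\}$, put
\[
\beta(\mu):=\sum_s\sqrt{\mu(s)\mu(s+1)}\le1,
\]
and define
\[
\beta^*:=\min_{P:\,\Phi(P)=\Phi^*}\beta(P_S),\qquad\kappa:=\frac{\sqrt{8\pi}}Ee^{-E^2/8}.
\]

\begin{theorem}\label{T3}
Fix integers $p,c\ge2$. Then $\beta^*>0$, and the channel \eqref{gauss} satisfies
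\begin{align}
\CS(W_E)=\frac{\Phi^*}{c-1}-(\beta^*+o(1))\,\kappa\qquad(E\to\infty).
\end{align}
For $p=2$, this is \eqref{binary}.
\end{theorem}

\begin{remark}
Let $p$ be prime, as in \cite{Hay}. Then $R_0(W_E)$ tends to $H(X_1|X_1+X_2)$ for uniform inputs. This is strictly less than $\Phi^*/(c-1)$ unless $p=c=2$. Indeed, for uniform inputs, each term of $\Phi=\sum_{i<c}H(X_i|X_i+\cdots+X_c)$ is at least $H(X_1|X_1+X_2)$. If $c\ge3$, the first term exceeds it by $I(X_1;X_1+X_2|S)$, which is positive, as one sees on the event $S=1$. If $c=2$ and $p\ge3$, moving mass of $P_1$ from $0$ to $1$ increases $\Phi$ at rate $\frac1p\log(p-1)>0$.
\end{remark}

\section{Proof of Theorem \ref{T3}}
We need three lemmas.

\begin{lemma}\label{Lmax}
For $\cA=\{0,\ldots,p-1\}$, every maximizer of $\Phi$ has full support. For $p=2$, the only maximizer is the uniform distribution.
\end{lemma}

\begin{lemma}\label{Leq}
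Fix $a\ge0$. Let $S$ have law $\mu$ on $\{0,\ldots,c(p-1)\}$, and let $Y=ES+N$ with an independent standard Gaussian $N$. As $E\to\infty$, uniformly in $\mu$,
\[
\Pr\{|N|>a\}\,H\big(S\,\big|\,Y,|N|>a\big)=(\beta(\mu)+o(1))\,\kappa.
\]
\end{lemma}

For $a=0$ and fixed $\mu$, this asymptotic formula is due to Alvarado, Br\"annstr\"om, Agrell, and Koch \cite{ABAK}.

\begin{lemma}\label{Lmi}
Let $A,B,Z$ be finite random variables. If some $b_0$ satisfies $P_{AB}(a,b_0)\ge\gamma>0$ for all $a$, then
\[
I(Z;A)\le\gamma^{-2}\big[I(Z;A|B)+I(Z;B|A)\big].
\]
\end{lemma}

Lemma \ref{Lmax} gives $\beta^*>0$ and the constants in \eqref{binary}. Achievability follows from \eqref{sandwich} and Lemma \ref{Leq} with $a=0$.

The converse has two parts. Steps (1)--(3) show that a nearly optimal code lets Receiver recover almost all of the integer sum $\bS$, although only $M_\oplus$ is required. Steps (4) and (5) show that the redundancy needed for this is paid $c-1$ times in $H(\vec\bX|\bS)$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $E\to\infty$. Subscripts $t\in[n]$ and $D\subset[n]$ denote times, so that $\vec X_t=(X_{1,t},\ldots,X_{c,t})$.

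\noindent{\bf Step (1):}\quad
For each large $E$, choose a code of some length $n=n(E)$ whose rate is at least $\CS(W_E)-\kappa^2$, and for which $H(M_\oplus|\bY)$ and all leakages are at most $n\kappa^2$. Then also $H(M_\oplus|\bS)\le n\kappa^2$. Define the nonnegative quantities
\[
\Gamma:=\sum_t\big(\Phi^*-H(\vec X_t|S_t)\big),\qquad L:=\sum_tH(\vec X_t|S_t)-H(\vec\bX|\bS).
\]
We have $H(\vec\bX|\bY)=H(\vec\bX|\bS)+H(\bS|\bY)$ and $H(\vec\bX|\bY,\vec M)\ge H(\vec\bX|\bS,\vec M)$. So \eqref{basic} gives
\begin{align}
(c-1)n\CS(W_E)\le n\Phi^*-\Gamma-L-H(\vec\bX|\bS,\vec M)+H(\bS|\bY)+O(n\kappa^2).\label{budget}
\end{align}
It therefore suffices to prove
\begin{align}
H(\bS|\bY)&=o(n\kappa),\label{goal1}\\
L&\ge(c-1)(\beta^*-o(1))\,n\kappa.\label{goal2}
\end{align}

Lemma \ref{Leq} gives $H(\bS|\bY)=O(n\kappa)$. Comparing \eqref{budget} with the achievability bound, we get
\begin{align}
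\Gamma+L+H(\vec\bX|\bS,\vec M)=O(n\kappa).\label{small}
\end{align}
Hence $\cG:=\{t:H(\vec X_t|S_t)\ge\Phi^*-\sqrt\kappa\}$ has $n-o(n)$ elements. By Lemma \ref{Lmax} and compactness, there is $\alpha=\alpha(p,c)>0$ such that, for large $E$ and uniformly in $t\in\cG$,
\begin{align}
\min_{i,x}\Pr\{X_{i,t}=x\}\ge\alpha,\qquad\beta(P_{S_t})\ge\beta^*-o(1).\label{good}
\end{align}
Put $\Lambda:=\alpha^{-2c}$. For $t\in\cG$, Lemma \ref{Lmi} holds with the constant $\Lambda$ whenever $A=X_{i,t}$ and $B$ is the sum of $X_{i,t}$ and one or more other inputs at time $t$. To see this, take $b_0=p-1$.

For $D\subset[n]$, define
\[
g_i(D):=\sum_{t\in D}H(X_{i,t})-H(X_{i,D}|X_{i,D^c}),\qquad g(D):=\sum_{i=1}^cg_i(D).
\]
These functions are nonnegative and monotone, since for $D'\subset D$,
\begin{align}
g_i(D)-g_i(D')=\sum_{t\in D\setminus D'}H(X_{i,t})-H(X_{i,D\setminus D'}|X_{i,D^c})\ge0.\label{mono}
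\end{align}
Order the times so that $\cG$ comes last. Since $I(X_{i,<t};S_t|X_{i,t})=0$, Lemma \ref{Lmi} gives
\begin{align}
g_i(\cG)=\sum_{t\in\cG}I(X_{i,<t};X_{i,t})
&\le\Lambda\sum_{t\in\cG}I(X_{i,<t};X_{i,t}|S_t)\nonumber\\
&\le\Lambda\sum_tI(\vec X_{<t},\bS;\vec X_t|S_t)=\Lambda L=O(n\kappa).\label{gsmall}
\end{align}

\noindent{\bf Step (2):}\quad
We show that $M_\oplus$ resolves a constant fraction of partial erasures in $\bS$, up to entropy $o(n)$. By independence of the players and \eqref{small},
\[
H(\bX_1|\bX_1+\bX_2,M_1)\le H(\bX_1|\bS,\vec M_{[c]\setminus\{2\}})
\le H(\vec\bX|\bS,\vec M)+H(M_\oplus|\bS)=o(n).
\]
The divergence of $\bX_2$ from the product of its marginals is $g_2([n])\le g_2(\cG)+|\cG^c|\log p=o(n)$. By (F2), we can couple $\bX_2$, independently of $(\bX_1,M_1)$, with a sequence $\tilde\bX_2$ that has this product law and lies at expected distance $o(n)$. By (F1),
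\[
H(\bX_1|\bX_1+\tilde\bX_2,M_1)=o(n).
\]
For $t\in\cG$, the channel $x\mapsto x+\tilde X_{2,t}$ outputs $p-1$ with probability at least $\alpha$ for every $x$. It is therefore a degraded version of the erasure channel with erasure probability $\alpha$. Let the random set $B$ contain each $t\in\cG$ with probability $\alpha$, independently over $t$ and of everything else. Data processing gives
\begin{align}
H(X_{1,B}|X_{1,B^c},M_1,B)=o(n).\label{erase}
\end{align}

Put $U_t:=S_t$ for $t\notin B$ and $U_t:=(*,S_t-X_{1,t})$ for $t\in B$, where $*$ is a flag. Fix the value of $B$. Then $H(\bS|\bU)\le H(X_{1,B})$. Also, $\bU$ is a function of $X_{1,B^c}$ and the other players' inputs, so
\[
H(M_\oplus|\bU)\ge H(M_1|X_{1,B^c})\ge H(X_{1,B}|X_{1,B^c})-H(X_{1,B}|X_{1,B^c},M_1).
\]
Consequently,
\begin{align*}
H(\bS|\bU,M_\oplus)&\le H(\bS|\bU)+H(M_\oplus|\bS)-H(M_\oplus|\bU)\\
&\le g_1(B)+n\kappa^2+H(X_{1,B}|X_{1,B^c},M_1).
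\end{align*}
The flags in $\bU$ determine $B$. Averaging over $B$ and using \eqref{gsmall} and \eqref{erase}, we obtain $H(\bS|\bU,M_\oplus)=o(n)$.

\noindent{\bf Step (3):}\quad
We prove \eqref{goal1} by simulating $\bU$ from $\bY$. Let $Q_t$ be the conditional law of $U_t$ given $S_t$, taken to be the identity channel for $t\notin\cG$. The sequence $\bU$ arises from $\vec\bX$ through independent single-letter channels. By data processing, the conditional divergence of $\bU$ given $(\bS,\bY,M_\oplus)$ from $\prod_tQ_t(\cdot|S_t)$ is at most
\[
\sum_tH(\vec X_t|S_t)-H(\vec\bX|\bS,M_\oplus)\le L+H(M_\oplus|\bS)=o(n).
\]
Let $\hat S_t$ be the element of $\{0,\ldots,c(p-1)\}$ nearest to $Y_t/E$. Then $\Pr\{\hat S_t\ne S_t|S_t\}=o(1)$. Apply (F2), and then resample from $Q_t(\cdot|\hat S_t)$ at the times where $\hat S_t\ne S_t$. This yields a sequence $\hat\bU$ at expected distance $o(n)$ from $\bU$, whose law given $(\bS,\bY,M_\oplus)$ is $\prod_tQ_t(\cdot|\hat S_t)$.

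Put $Z_t:=(S_{<t},Y_{>t},M_\oplus)$. The pairs $(Y_t,\hat U_t)$ are produced from the $S_t$ by independent channels whose randomness is independent of $(\bS,M_\oplus)$. The chain rule, (F1), and Step (2) give
\begin{align}
\sum_tH(S_t|\hat U_t,Z_t)=\sum_tH(S_t|\hat\bU,Z_t)\le H(\bS|\hat\bU,M_\oplus)=o(n).\label{local}
\end{align}

Let $\mu_t$ be the conditional law of $S_t$ given $Z_t$. Take $t\in\cG$ and $0\le s<c(p-1)$, and put $s':=\min\{s,(c-1)(p-1)\}$. Both $s-s'$ and $s+1-s'$ lie in $\cA$. By \eqref{good}, the event $\hat U_t=(*,s')$ has probability at least $\alpha^{c+1}/2$ under both $S_t=s$ and $S_t=s+1$. Conditional entropy is at least the minimum error probability, so
\[
H(S_t|\hat U_t,Z_t)\ge\tfrac12\alpha^{c+1}\,\EE\min\{\mu_t(s),\mu_t(s+1)\}
\ge\tfrac12\alpha^{c+1}\,\EE[\mu_t(s)\mu_t(s+1)].
\]
By \eqref{local}, the Cauchy--Schwarz inequality, and $|\cG^c|=o(n)$, we get $\sum_t\EE\beta(\mu_t)=o(n)$. The noise $N_t$ is independent of $(S_t,Z_t)$, so we may apply Lemma \ref{Leq} with $a=0$ to each $\mu_t$. This gives
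\[
H(\bS|\bY)\le H(M_\oplus|\bY)+\sum_tH(S_t|Y_t,Z_t)
\le n\kappa^2+\kappa\sum_t\big(\EE\beta(\mu_t)+o(1)\big)=o(n\kappa).
\]

\noindent{\bf Step (4):}\quad
We compare the redundancy of the sum with that of the summands. Put $S^i_t:=X_{i,t}+\cdots+X_{c,t}$, and for $D\subset\cG$ define
\[
u_i(D):=\sum_{t\in D}H(S^i_t)-H(S^i_D|\vec X_{D^c}).
\]
Then $u_c=g_c$. The quantity $g(D)$ is the conditional divergence of $\vec X_D$ given $\vec X_{D^c}$ from the product of its marginals, so $u_i(D)\le g(D)$ by data processing. Moreover, $H(\vec\bX|\bS)\le\sum_{t\notin D}H(\vec X_t|S_t)+H(\vec X_D|S_D,\vec X_{D^c})$, which gives
\begin{align}
L\ge g(D)-u_1(D).\label{Lg}
\end{align}

Fix $0<\theta\le1/\Lambda$, and let $D'$ contain each $t\in D$ independently with probability $\theta$. We claim that, for $i<c$,
\begin{align}
u_i(D)\le g_i(D)-\EE g_i(D')+(1+\theta\Lambda)u_{i+1}(D).\label{rec}
\end{align}
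Let $X'_t$ be an erasure symbol for $t\in D'$, and let $X'_t:=X_{i,t}$ for $t\in D\setminus D'$. By \eqref{mono},
\[
\sum_{t\in D}H(X'_t)-H(X'_D|\vec X_{D^c})=g_i(D)-\EE g_i(D').
\]
Put $Z'_t:=(S^i_{<t},X'_{>t},\vec X_{D^c})$, where the ranges $<t$ and $>t$ are taken within $D$. As in the sum identity of \cite{CsK}, the differences $H(S^i_{<t},X'_{\ge t}|\vec X_{D^c})-H(S^i_{\le t},X'_{>t}|\vec X_{D^c})$ telescope. Since $I(Z'_t;X'_t)=(1-\theta)I(Z'_t;X_{i,t})$, we get
\begin{align*}
u_i(D)-g_i(D)+\EE g_i(D')
&=\sum_{t\in D}\big[I(Z'_t;S^i_t)-(1-\theta)I(Z'_t;X_{i,t})\big]\\
&=\sum_{t\in D}\big[I(Z'_t;S^i_t|X_{i,t})-I(Z'_t;X_{i,t}|S^i_t)+\theta I(Z'_t;X_{i,t})\big]\\
&\stackrel{(a)}{\le}(1+\theta\Lambda)\sum_{t\in D}I(Z'_t;S^i_t|X_{i,t})\\
&\stackrel{(b)}{\le}(1+\theta\Lambda)\sum_{t\in D}\big[H(S^{i+1}_t)-H(S^{i+1}_t|S^{i+1}_{<t},\vec X_{D^c})\big].
\end{align*}
Here $(a)$ uses Lemma \ref{Lmi} and $\theta\Lambda\le1$. For $(b)$, we condition further on $(X_{i,D},D')$, which is independent of $S^{i+1}_D$ given $\vec X_{D^c}$. The last sum is $u_{i+1}(D)$, so \eqref{rec} holds.

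Adding \eqref{rec} over $i<c$ gives
\[
u_1(D)\le g_c(D)+\big[g(D)-\EE g(D')\big]+c\theta\Lambda g(\cG).
\]
By relabeling the players, the same bound holds with any $g_i(D)$ in place of $g_c(D)$. We add these $c$ bounds and use \eqref{Lg} to obtain
\begin{align}
L\ge(c-1)u_1(D)-c\big[g(D)-\EE g(D')\big]-c^2\theta\Lambda g(\cG).\label{key}
\end{align}

\noindent{\bf Step (5):}\quad
We remove the middle term of \eqref{key} by averaging over scales. Put $D_0:=\cG$ and $D_{j+1}:=(D_j)'$. Fix $j$, and choose $a\ge0$ with $\Pr\{|N|>a\}=\theta^j$. Then $D_j$ has the same law as $\tilde D:=\{t\in\cG:|N_t|>a\}$.

Given $\tilde D=D$, the noise symbols remain independent of each other and of the inputs. Hence
\begin{align*}
H(\bS|\bY,\tilde D=D)&\ge H(S_D|S_{D^c})-\sum_{t\in D}I\big(S_t;Y_t\,\big|\,|N_t|>a\big)\\
&\ge\sum_{t\in D}H\big(S_t\,\big|\,Y_t,|N_t|>a\big)-u_1(D).
\end{align*}
We average over $D$ and apply Lemma \ref{Leq}, \eqref{good}, and \eqref{goal1}. For each fixed $j$ and $\theta$, this gives
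\[
\EE u_1(D_j)\ge(\beta^*-o(1))\,n\kappa.
\]
Now take the expectation of \eqref{key} with $D=D_j$, and average over $j=0,\ldots,J-1$ for a fixed $J$. The middle terms telescope, so
\[
L\ge(c-1)(\beta^*-o(1))\,n\kappa-\Big(\frac cJ+c^2\theta\Lambda\Big)g(\cG).
\]
By \eqref{gsmall}, $g(\cG)=O(n\kappa)$ with a constant that does not depend on $\theta$ or $J$. Divide by $n\kappa$, let $E\to\infty$, and then let $\theta\to0$ and $J\to\infty$. This proves \eqref{goal2}, and hence Theorem \ref{T3}. \hfill$\Box$

\section{Conclusion}
Joint privacy amplification with a common linear map improves the known lower bound on the secure modulo sum capacity. The new bound is exact for noiseless adder channels on a common finite constellation. For the real Gaussian MAC \eqref{gauss}, it also gives the exact leading loss due to noise. It remains open whether it equals the capacity at finite $E$. We have not determined the leading loss for other constellations.

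\appendices
\section{Proof of Lemma \ref{Lmax}}
Let $\cA_1,\ldots,\cA_c$ be the supports of a maximizer. We first show a closure property: if $x\in\cA_i$, $d\in\cA_j-\cA_j$ for some $j\ne i$, and $x+d\in\cA$, then $x+d\in\cA_i$.

Suppose not, and mix $P_i$ with the point mass at $x+d$, with weight $\epsilon$. Then $H(X_i)$ changes by $\epsilon\log\frac1\epsilon+O(\epsilon)$, and $H(S)$ changes by $\lambda\epsilon\log\frac1\epsilon+O(\epsilon)$. Here $\lambda$ is the probability that $x+d+\sum_{k\ne i}X_k$ lies outside the original support of $S$. Since $d\in\cA_j-\cA_j$, we have $\lambda<1$. So $\Phi$ increases for small $\epsilon$, a contradiction.

Since $\Phi^*>0$, at least two supports have more than one element. Let $d$ be the smallest positive difference within a support, attained in $\cA_j$. By closure, each $\cA_i$ with $i\ne j$ is a union of residue classes of $\cA$ modulo $d$. It is a single class, because two classes would give two elements of $\{0,\ldots,d-1\}$. One of these $\cA_i$ contains the difference $d$, so $\cA_j$ is a single class too.

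If $d=1$, all supports are full. If $d\ge2$, the variables $\lfloor X_i/d\rfloor$ form another maximizer. Its smallest difference is $1$ and its supports omit $p-1$, which contradicts the case $d=1$.

Now let $p=2$, and put $a_i:=\Pr\{X_i=1\}\in(0,1)$ for a maximizer. Suppose that $d:=a_1-a_2>0$, and put $v:=a_2(1-a_1)$. Along $(a_1+x,a_2-x)$, the law of $X_1+X_2$ has derivative $(-d,2d,-d)$ at $x=0$. With $\Delta_j:=D(P_{j+X_3+\cdots+X_c}\|P_S)$, the derivative of $\Phi$ is
\[
\log\frac v{v+d}+d(\Delta_0-2\Delta_1+\Delta_2).
\]
We have $0\le\Delta_j\le-\log\Pr\{X_1+X_2=j\}$, so $\Delta_0+\Delta_2\le-\log(v(v+d))$. The derivative is thus at most
\[
\chi(v):=(1-d)\log v-(1+d)\log(v+d).
\]
Put $y:=(1-d)/2\in(0,\frac12)$. The function $\chi$ increases on $(0,y]$, and $v\le y^2$ because $a_2+(1-a_1)=2y$. Hence
\[
\chi(v)\le\chi(y^2)=4\big[y\log y-(1-y)\log(1-y)\big]<0.
\]
The last inequality holds because the bracket is strictly convex on $[0,\frac12]$ and vanishes at both ends. This contradicts maximality.

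Thus all $a_i$ equal some $a$, and $\Phi=\EE\log\binom cS$ with $S$ binomial. The second derivative in $a$ is $c(c-1)$ times an average of the second differences of $s\mapsto\log\binom cs$, which are negative. By the symmetry $a\leftrightarrow1-a$, the unique maximizer is $a=\frac12$.

\section{Proof of Lemma \ref{Leq}}
Let $\phi$ be the standard Gaussian density, so that $\kappa=4\pi\phi(E/2)/E$. Put
\[
w_s(y):=\mu(s)\phi(y-Es)1\{|y-Es|>a\},\qquad\Psi(w):=\sum_sw_s\log\frac{\sum_rw_r}{w_s}.
\]
The quantity to be estimated is $\int\Psi(w(y))\,dy$. The function $\Psi$ is homogeneous of degree one and nondecreasing in each argument.

For $y\in[Es,E(s+1)]$, all weights other than $w_s$ and $w_{s+1}$ are at most $\phi(E)$. The grouping rule for entropy gives
\[
0\le\Psi(w)-\Psi(w_s,w_{s+1})\le\Psi(1,\phi(E),\ldots,\phi(E))=O(E^2\phi(E)).
\]
Likewise, $\Psi(w)=O((E+x)^2\phi(E+x))$ at distance $x$ outside $[0,Ec(p-1)]$. These errors integrate to $o(\kappa)$, uniformly in $\mu$.

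Substituting $y=E(s+\frac12)+z/E$, we find for $E>2a$ that
\[
\int_{Es}^{E(s+1)}\Psi(w_s,w_{s+1})\,dy
=\frac{\phi(E/2)}E\int_{|z|<E(E/2-a)}e^{-z^2/(2E^2)}\,\Psi\big(\mu(s)e^{-z/2},\mu(s+1)e^{z/2}\big)\,dz.
\]
The factor $\Psi(\cdot,\cdot)$ is at most $\Psi(e^{-z/2},e^{z/2})$, whose integral over $\mathbb R$ is $2\int_0^\infty x^{-3/2}\log(1+x)\,dx=4\pi$. By dominated convergence, removing the Gaussian factor and the restriction on $z$ changes the last integral by $o(1)$, uniformly in $\mu$. By a shift of $z$ and homogeneity, the resulting integral equals $4\pi\sqrt{\mu(s)\mu(s+1)}$. Summing over $s$ proves the lemma.

\section{Proof of Lemma \ref{Lmi}}
Let $Q$ be the law of $(A,B)$ given $Z=z$. Put $\Delta_1:=D(Q\|Q_BP_{A|B})$ and $\Delta_2:=D(Q\|Q_AP_{B|A})$. Their averages over $z$ are $I(Z;A|B)$ and $I(Z;B|A)$. Apply Pinsker's inequality twice to the point $(a,b_0)$, and divide by $P_{AB}(a,b_0)$. For every $a$, this gives
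\[
\Big|\frac{Q_A(a)}{P_A(a)}-\frac{Q_B(b_0)}{P_B(b_0)}\Big|\le\frac{\sqrt{\Delta_1/2}+\sqrt{\Delta_2/2}}\gamma.
\]
Therefore $D(Q_A\|P_A)\le{\rm Var}_{P_A}(Q_A/P_A)\le\gamma^{-2}(\Delta_1+\Delta_2)$. Averaging over $z$ proves the lemma.

\end{document}
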